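# On the Buffer Size Needed to Control the Reuse Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling (IS) overestimates the return of a policy that was trained on the same replay buffer. Ying et al. named this effect the Reuse Bias and proved that one small policy gradient step already causes it. We determine how large the buffer must be for the error to vanish after several steps. For smooth policy classes, the answer is governed by the largest importance weight multiplied by the squared norm $D$ of the score. Starting from the behavior policy, the worst-case threshold is $D\exp((\rho+o(1))\sqrt{2\log D})$ trajectories, where $\rho$ is the distance travelled before the last step. If the weights only have bounded variance, it is $D^{2+o(1)}$. Below these thresholds, we give an environment where the estimate explodes and the true return then collapses, although using the same trajectories once each would succeed. Finally, in a fixed two-dimensional environment, the Reuse Bias of two gradient steps tends to infinity as the buffer grows.

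## 1 Introduction

Off-policy methods save samples by taking several gradient steps on the same trajectories, reweighted by IS. Their instability is usually attributed to the variance of the weights. Ying et al. [2023] proposed a second cause: the buffer that evaluates the policy has also trained it. They proved that the resulting bias is nonnegative for exact maximization and positive for one small step. They also gave upper bounds and a regularizer, BIRIS.

However, neither their general high-probability bound nor their stability bound for policy gradient tends to zero with the buffer size $m$. One would hope for an improvement saying that the error vanishes when the weights have bounded variance and $m$ greatly exceeds the number of parameters. This is what happens when each step uses fresh data.

In this work, we show that no such improvement exists, and we find the correct condition. The obstruction is that a trajectory pushes its own log-weight upward in proportion to its current weight. A single trajectory can thus take over the estimate while it still has almost no effect on the policy. Our contributions are:

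- For every environment and smooth policy class, we give a condition under which the error vanishes. When the largest *self-influence* of a trajectory jumps above $\log m$, we find the logarithm of the error to leading order.
- We derive the worst-case buffer sizes in Table 1, with matching lower bounds. These separate reuse from variance as a cause of training failure. BIRIS does not avoid the polynomial lower bound.
- We show that the expected error can be of order $1/m$ after one step and grow polynomially in $m$ after two.

| Setting | Sufficient buffer size | Can fail at |
|---|---|---|
| On-policy start, at least two steps | $De^{c\sqrt{2\log D}}$, any $c>\rho$ | every $c<\rho$ close to $\rho$ |
| Bounded $q$-th moment of the weights, $q\ge2$ | $m\gg(D\log D)^{q/(q-1)}$ | $D^\beta$, any $1<\beta<\frac q{q-1}$ |

*Table 1: Thresholds for a fixed number of steps (Theorems 3 and 4).*

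## 2 Related Work

**Off-policy Evaluation.** Chatterjee and Diaconis [2018] characterize the sample size of IS for a fixed target. For classes of functions, Cortes et al. [2010] bound underestimation through the second moment of the weights, while their bound in the other direction involves the empirical second moment. Metelli et al. [2018] use the second moment to regulate repeated steps on one batch. Swaminathan and Joachims [2015] observed that optimizing an IS objective can inflate the weights, and called this propensity overfitting. We locate the sample size at which gradient ascent begins to do so.

**Bias from Reusing Data.** Ying et al. [2023] is the closest work. Montenegro et al. [2026] control the bias of a data-dependent target using bounded, corrected weights and a covering argument. Zheng et al. [2026] bound the gradient bias of replay through policy age and mixing. Jain et al. [2026] show that a sample's effect on its own fitted reward makes doubly robust evaluation inconsistent when $m$ is proportional to the dimension. Their weights are fixed and bounded. Ours are changed by training, which causes failure at superlinear sample sizes.

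**Proof Techniques.** We adapt the leave-one-out analysis of gradient descent of Ma et al. [2020], together with a variant of the inequality of Rudelson [1999]. Theorem 6 uses an integral of plug-in densities, as in universal coding [Shtarkov, 1987].

## 3 Preliminary

The buffer consists of independent trajectories $\tau_1,\dots,\tau_m$ from a behavior policy $\hat\pi$, with returns $R_i=R(\tau_i)\in[0,1]$. For $\theta\in\mathbb R^d$, let $w_\theta=p^{\pi_\theta}/p^{\hat\pi}$ be the trajectory weight. We assume $w_\theta>0$ and $\mathbb Ew_\theta=1$, where $\mathbb E$ refers to $\hat\pi$, and write $\mathbb E_\theta f=\mathbb E[w_\theta f]$. Set

$$J(\theta)=\mathbb E_\theta R,\qquad \hat J(\theta)=\frac1m\sum_{i=1}^mR_iw_\theta(\tau_i),\qquad \epsilon_{\rm RE}(\theta)=\hat J(\theta)-J(\theta).$$

At a learned parameter, $\epsilon_{\rm RE}$ is the *Reuse Error* and its expectation is the *Reuse Bias*. We compare policy gradient on the buffer with its exact counterpart:

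$$\theta_{k+1}=\theta_k+\eta_k\nabla\hat J(\theta_k),\qquad \bar\theta_{k+1}=\bar\theta_k+\eta_k\nabla J(\bar\theta_k),\qquad\bar\theta_0=\theta_0 .$$

The initial point and the step sizes $\eta_k\ge0$ are deterministic, with $\sum_{k<K}\eta_k\le A$. Let $\rho_k=\sum_{j<k}|\bar\theta_{j+1}-\bar\theta_j|$. Write $\psi_\theta=\nabla\log w_\theta$ for the score, $\psi=\psi_{\theta_0}$ and $\psi_i=\psi(\tau_i)$.

**Assumption 1.** The function $\log w_\theta(\tau)$ is $C^2$ in $\theta$, with $\|\nabla^2\log w_\theta(\tau)\|\le1$. For some $D\ge1$, we have $|\psi(\tau)|^2\le D$ whenever $R(\tau)>0$.

Any uniform Hessian bound reduces to this one by rescaling $\theta$. For example, time-indexed tabular softmax policies with horizon $T$ satisfy it with $D=2T$. Assumption 1 is in force everywhere except in Theorem 6.

Limits are along arbitrary sequences of problems with $m\to\infty$ and $A$ fixed. The environment, the policies, $d$, $D$ and $K$ may all vary. We write "w.h.p." for "with probability tending to one".

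## 4 Self-Influence

In this section, we introduce the quantity that controls the Reuse Error and treat the cases where it is small and large.

**Definition 1 (Self-Influence).** The self-influence of $\tau_i$ at time $k$ is

$$\lambda_{k,i}=\frac{R_i\,w_{\bar\theta_k}(\tau_i)\,|\psi_i|^2}{m},\qquad\text{and}\qquad\Lambda_k=\max_i\lambda_{k,i}.$$

Informally, the gradient term of $\tau_i$ raises its own log-weight by $\eta_k\lambda_{k,i}$. Since the definition uses the exact path, $\Lambda_k$ is a maximum of independent variables.

### 4.1 Small Self-Influence

**Definition 2 (Light Steps).** Let $W=\max_{k<K}w_{\bar\theta_k}$, with $W=0$ if $K=0$. The first $K$ steps are *light* if there is a deterministic $U\ge1$ such that

$$\mathbb E[W\mathbf 1\{W>U\}]=o(U/m),\qquad \kappa:=DU/m=o(1/\log m).$$

The first condition gives $\max_iW(\tau_i)\le U$ w.h.p., so $\kappa$ bounds all self-influences before time $K$.

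**Theorem 1** (Vanishing Reuse Error, Proof in Appendix A.3). *If $K\ge1$ and the first $K$ steps are light, then in probability*

$$|\theta_K-\bar\theta_K|\to0\qquad\text{and}\qquad\epsilon_{\rm RE}(\theta_K)\to0.\tag{1}$$

The theorem needs neither concavity nor a bound on $d$. It allows any number of steps of bounded total size.

### 4.2 Large Self-Influence

**Theorem 2** (Explosion of the Reuse Error, Proof in Appendix A.4). *Suppose the first $K\ge0$ steps are light and $\mathbb Ew_{\bar\theta_K}^2=O(1)$. Take one more step, of fixed size $\eta>0$. If $\Lambda_K/\log m\to\infty$ in probability, then $|\theta_{K+1}-\bar\theta_{K+1}|\to0$ in probability, but*

$$\log\epsilon_{\rm RE}(\theta_{K+1})=(\eta+o_P(1))\,\Lambda_K .$$

*Moreover, the trajectories with $\lambda_{K,i}\le\Lambda_K/2$ contribute a fraction $o_P(1)$ of $\hat J(\theta_{K+1})$.*

At this step the learned policy is still essentially the one given by exact gradients. Yet its estimated return exceeds every power of $m$.

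## 5 Buffer Size Thresholds

We now turn these conditions into buffer sizes and show that the sizes cannot be improved.

### 5.1 Upper Bounds

**Theorem 3** (Sufficient Buffer Sizes, Proof in Appendix A.5). *Let $D\to\infty$ and $K\ge1$. The first $K$ steps are light, and hence (1) holds, in each of the following cases.*

*(a) $\hat\pi=\pi_{\theta_0}$, $\rho_{K-1}\le\rho+o(1)$, and $m\ge De^{c\sqrt{2\log D}}$, for constants $c>\rho\ge0$.*

*(b) $K$ and $q>1$ are fixed, $\max_{k<K}\mathbb Ew_{\bar\theta_k}^q=O(1)$, and $m/(D\log D)^{q/(q-1)}\to\infty$.*

### 5.2 Matching Lower Bounds

Consider episodes with a single action $a\in\mathbb R^d$, whose first coordinate is $a^1$. Let

$$R(a)=\mathbf 1\{a^1\ge0,\ d/2\le|a|^2\le2d\},\qquad\pi_\theta=\mathcal N(\theta,I),\qquad\hat\pi=\mathcal N\big(0,\operatorname{diag}(\sigma^2,1,\dots,1)\big).$$

Take $\theta_0=0$, a fixed $\sigma^2\in(1/2,1]$, and any fixed step size $\eta>0$. Assumption 1 holds with $D=2d$. The variance of $w_\theta$ is bounded on bounded sets of $\theta$, uniformly in $d$.

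With $\varphi$ and $\Phi$ the standard normal density and distribution function, define $t_0=0$ and $t_{k+1}=t_k+\eta\varphi(t_k)$. This sequence increases to infinity.

**Theorem 4** (Explosion and Collapse, Proof in Appendix A.6). *Let $d\to\infty$ in either of the following cases, with $k$, $c$ and $\beta$ fixed:*

- *(i) $\sigma=1$, $k\ge1$, $t_{k-1}<c<t_k$, and $m=\lceil De^{c\sqrt{2\log D}}\rceil$;*
- *(ii) $\sigma<1$, $k=0$, $1<\beta<1/\sigma^2$, and $m=\lceil D^\beta\rceil$.*

*Then:*

*(a) The estimate explodes: $\log\epsilon_{\rm RE}(\theta_{k+1})$ equals $e^{(t_k-c+o_P(1))\sqrt{2\log D}}$ in case (i), and $D^{1-\beta\sigma^2+o_P(1)}$ in case (ii).*

*(b) The policy collapses: w.h.p., $J(\theta_j)\le e^{-d^2/3}$ for all $k+2\le j\le e^d$.*

*(c) Without reuse, training succeeds. Fix $N$ and split the same buffer into $N+1$ nearly equal parts. Use one part for each of $N$ steps and the last for evaluation. Then the true and estimated returns both tend to $\Phi(t_N)$ in probability.*

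The runs in (b) and (c) share their data, estimator and step size. One has return near zero, while the other has return near one for large $N$. This proves, in this environment, the thesis of Ying et al. that reuse is a source of instability distinct from variance.

Theorem 4 also shows that Theorem 3 is sharp:

- Given $K\ge2$ and $\rho>0$, choose $\eta$ by continuity so that $t_{K-1}=\rho$. Then $\rho_{K-1}\to\rho$, and (1) fails for every $c\in(t_{K-2},\rho)$.
- Given $q\ge2$ and $1<\beta<q/(q-1)$, choose $1-1/q<\sigma^2<1/\beta$. Then the $q$-th moments are bounded, and (1) fails for every fixed $K\ge1$.

### 5.3 Connection with BIRIS

The high-probability bound of Ying et al. contains a KL divergence and the empirical term $\mathcal L(\theta)=\frac1m\sum_i|w_\theta(\tau_i)-1|$. Theorem 4 is consistent with it, because $\mathcal L\ge\hat J-1$ explodes too. In case (i), however, $d/m\to0$, and every Rényi divergence of fixed finite order between $\pi_{\theta_{k+1}}$ and $\hat\pi$ stays bounded w.h.p. So these population quantities cannot replace $\mathcal L$, even for two gradient steps.

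BIRIS maximizes $\hat J-\alpha\mathcal L$. If $\alpha\ge1$, then $Rw-\alpha|w-1|\le R$, so the behavior policy maximizes this objective whatever the data. Smaller coefficients do not prevent the explosion.

**Theorem 5** (Lower Bound for BIRIS, Proof in Appendix A.7). *In case (ii) of Theorem 4, fix $\alpha\in[0,1)$ and obtain $\theta_1$ by one gradient step of size $\eta$ on $\hat J-\alpha\mathcal L$. Then $\log\epsilon_{\rm RE}(\theta_1)\ge D^{1-\beta\sigma^2-o_P(1)}$.*

### 5.4 The Expected Error

The preceding results hold in probability. With unbounded scores, the expectation can behave much worse.

**Theorem 6** (Reuse Bias Growing with the Buffer, Proof in Appendix A.8). *Fix $d\ge2$ and a step size $\eta>0$. Let $R\equiv1$, $\pi_\theta=\mathcal N(\theta,I_d)$, $\theta_0=0$ and $\hat\pi=\pi_0$. There is $c=c(d,\eta)>0$ such that, for all large $m$,*

$$\mathbb E\,\epsilon_{\rm RE}(\theta_1)=(1-\eta/m)^{-d}-1,\qquad \mathbb E\,\epsilon_{\rm RE}(\theta_2)\ge c\,m^{(d-1)/2}(\log m)^{(d-3)/2}.$$

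The large-bias example of Ying et al. uses exact maximization and a different environment for each $m$. Here the environment is fixed and two steps suffice. The bias comes from very rare buffers.

## 6 Conclusion

For policy gradient on a reused buffer, the relevant comparison is between $m$ and $D$ times the largest weight. It yields the sharp constant $\rho$ for an on-policy start and the sharp exponent $q/(q-1)$ under a moment bound. Our results concern full-batch steps with ordinary IS and one behavior policy. They do not cover clipped or self-normalized weights, or self-influence between $1/\log m$ and $\log m$.

## A Proof of Theorems

Throughout, $m$ is large and $C$ denotes constants that depend only on fixed parameters.

### A.1 Two Lemmas

**Lemma 7.**

*(a) For all $\theta,v$, we have $\mathbb E_\theta e^{\psi_\theta\cdot v}\le e^{|v|^2/2}$ and $\mathbb E_\theta(\psi_\theta\cdot v)^2\le|v|^2$. Also $|\nabla J|\le1$ and $\|\nabla^2J\|\le2$.*

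*(b) If fixed vectors satisfy $\sum_j|v_j|\le r$, then $Z=\sum_j|\psi\cdot v_j|$ satisfies $\mathbb E_{\theta_0}e^{tZ}\le2e^{t^2r^2/2}$ for $t\ge0$.*

*(c) Let $V_k=\max_{j\le k}w_{\bar\theta_j}$. Then $\mathbb E_{\theta_0}(V_k/w_{\theta_0})^q\le2e^{q(q+1)\rho_k^2/2}$ for $q\ge0$. Consequently, $\mathbb E[V_Kf]\le C(\mathbb E_{\theta_0}f^2)^{1/2}$ for $f\ge0$.*

*Proof.* (a) Taylor's theorem gives $w_{\theta+v}\ge w_\theta e^{\psi_\theta\cdot v-|v|^2/2}$. Taking expectations gives the first bound. For the second, average the first over $\pm tv$, use $\cosh x\ge1+x^2/2$, and let $t\to0$. The remaining bounds follow from

$$\nabla J=\mathbb E_\theta[R\psi_\theta],\qquad\nabla^2J=\mathbb E_\theta[R(\psi_\theta\psi_\theta^\top+\nabla^2\log w_\theta)].$$

Differentiation under the integral is justified because $\psi$ is bounded on $\{R>0\}$.

(b) The variable $Z$ is a convex combination of variables $|\psi\cdot u_j|$ with $|u_j|\le r$. Apply Jensen's inequality, $e^{|x|}\le e^x+e^{-x}$, and (a).

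(c) Take the $v_j$ to be the increments of the exact path. Then $\log(V_k/w_{\theta_0})\le Z+\rho_k^2/2$, and (b) applies. The last claim follows from Cauchy–Schwarz and $\rho_K\le A$. ∎

**Lemma 8.** *Let $y_1,\dots,y_m$ be i.i.d. square-integrable vectors, $H=\sum_iy_iy_i^\top$ and $b=\max_i|y_i|^2$. Then $\|H\|=O_P(\|\mathbb EH\|+b\log m)$, uniformly in the dimension and the distribution.*

*Proof.* We use the following bound [Tropp, 2015, Theorem 4.1.1]. For fixed symmetric $n\times n$ matrices $B_i$ and independent uniform signs $s_i$,

$$\mathbb E\Big\|\sum_i s_iB_i\Big\|\le\Big(2\log(2n)\,\Big\|\sum_iB_i^2\Big\|\Big)^{1/2}.$$

Split $H=H_++H_-$ according to such signs. Applying the bound conditionally on the $y_i$, within their span, gives $N:=\|H_+-H_-\|=O_P(\sqrt{b\|H\|\log m})$.

Let $v$ be a top unit eigenvector of $H_+$. Given the signs, it is independent of $H_-$, so $v^\top H_-v=O_P(\|\mathbb EH\|)$. Finally,

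$$\|H\|\le2\|H_+\|+N\le2v^\top H_-v+3N.$$

Solving this quadratic inequality for $\|H\|^{1/2}$ proves the lemma. ∎

For a deterministic function $0\le u\le V_K$ on trajectories, put

$$Q(u)=1+\frac1m\sum_iu(\tau_i)+\Big\|\frac1m\sum_iR_iu(\tau_i)\psi_i\psi_i^\top\Big\|.$$

Lemma 7 gives $\mathbb Eu\le C$ and $\mathbb E[u(\psi\cdot v)^2]\le C$ for unit $v$. Hence Lemma 8 yields

$$Q(u)=O_P\Big(1+\frac{\log m}m\max_iR_iu(\tau_i)|\psi_i|^2\Big).\tag{2}$$

### A.2 Leave-One-Out Analysis

Assume that the first $K$ steps are light. Let $I=\{i:R_i>0\}$ and $f_i(\theta)=R_iw_\theta(\tau_i)/m$. Let $\theta_k^{(i)}$ be the iterates of gradient ascent on $\hat J-f_i$, started at $\theta_0$ with the same step sizes. They are independent of $\tau_i$.

Choose $M\to\infty$ so slowly that $G=Me^{AM}$ satisfies $G^2\kappa\log m\to0$. Set

$$r=2G\sqrt\kappa,\qquad h=G\kappa/\sqrt D,\qquad\zeta=5r\sqrt{\log m}.$$

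Then $r\le\zeta\to0$, $h\le r/2$, $2h\sqrt D\le\zeta$, and $h\sqrt D\log m\to0$.

Write $\delta_k^{(i)}=\theta_k^{(i)}-\bar\theta_k$. Let $T_i$ be the largest $k\le K$ for which the path $\delta_0^{(i)},\dots,\delta_k^{(i)}$ has length at most $r$. This time is also independent of $\tau_i$. Define

$$Z_i=\sum_{j<T_i}\big|\psi_i\cdot(\delta_{j+1}^{(i)}-\delta_j^{(i)})\big|,$$

$$\mathcal C_k=\big\{\theta:\ |\theta-\bar\theta_k|\le r,\ \ |\psi_i\cdot(\theta-\bar\theta_k)|\le Z_i+\zeta\text{ for all }i\in I\big\}.$$

Each $\mathcal C_k$ is convex and contains $\bar\theta_k$.

**Lemma 9.** *W.h.p., for all $k\le K$, $\theta\in\mathcal C_k$ and $i\in I$,*

$$|\log w_\theta(\tau_i)-\log w_{\bar\theta_k}(\tau_i)|\le Z_i+C\zeta,\tag{3}$$

$$|w_\theta(\tau_i)-w_{\bar\theta_k}(\tau_i)|\le C\zeta\,w_{\bar\theta_k}(\tau_i)+C/m,\tag{4}$$

$$\|\nabla^2\hat J(\theta)\|\le C\,Q(w_{\bar\theta_k}).\tag{5}$$

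*Moreover, w.h.p., for all $k\le K$ and $i\le m$,*

$$\theta_k,\ \theta_k^{(i)}\in\mathcal C_k,\qquad|\theta_k-\theta_k^{(i)}|\le h.\tag{6}$$

*Proof.* **Weights.** On $\mathcal C_k$ we have $|\psi_\theta(\tau_i)-\psi_i|\le A+r$. Integrating along the segment from $\bar\theta_k$ to $\theta$ gives (3).

Conditionally on the other trajectories, Lemma 7(b) applies to $Z_i$. It gives $\mathbb E_{\theta_0}e^{4Z_i}\le C$ and $\mathbb P_{\theta_0}(Z_i>\zeta)\le2e^{-\zeta^2/(2r^2)}$. By Lemma 7(c) and Cauchy–Schwarz,

$$\mathbb P\big(Z_i>\zeta,\ V_K(\tau_i)e^{Z_i}>1/m\big)\le m\,\mathbb E\big[V_K(\tau_i)e^{Z_i}\mathbf 1\{Z_i>\zeta\}\big]\le Cm\,e^{-\zeta^2/(8r^2)}=Cm^{-17/8}.$$

So w.h.p. every $i$ satisfies $Z_i\le\zeta$ or $V_K(\tau_i)e^{Z_i}\le1/m$. In either case (3) implies (4).

**Hessian.** On $\mathcal C_k$ we have $\pm\nabla^2f_i\preceq f_i\,(2\psi_i\psi_i^\top+C\,\mathrm{Id})$. Together with (4) and $D\le m$, this gives (5). W.h.p. $\max_iW(\tau_i)\le U$, so (2) gives $Q(W)=O_P(1+\kappa\log m)=O_P(1)$. As $Q$ is monotone, w.h.p.

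$$\|\nabla^2\hat J\|\le M\quad\text{on }\mathcal C_k\text{ for every }k<K.\tag{7}$$

**Gradient noise.** For $k<K$, let $\xi_k=\nabla\hat J(\bar\theta_k)-\nabla J(\bar\theta_k)$. W.h.p., deleting the terms with $W(\tau_i)>U$ changes none of the $\xi_k$. After this deletion, $\xi_k$ has total variance at most $CDU/m=C\kappa$. By Lemma 7(a) and Cauchy–Schwarz, its mean has norm at most $\mathbb E[W\mathbf 1\{W>U\}]^{1/2}\le\sqrt\kappa$. Markov's inequality now gives, w.h.p.,

$$\sum_{k<K}\eta_k|\xi_k|\le M\sqrt\kappa.\tag{8}$$

**Induction.** We prove (6) on the intersection of these events. It holds for $k=0$. Suppose it holds up to some $k<K$.

We use the discrete Grönwall inequality in the following form. If $x_0=0$ and $|x_{j+1}-x_j|\le\eta_j(M|x_j|+b_j)$ for $j\le k$, then the path $x_0,\dots,x_{k+1}$ has length at most $e^{AM}\sum_{j\le k}\eta_jb_j$. By (7) and convexity of $\mathcal C_j$, it applies in two cases:

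- For $x_j=\theta_j-\bar\theta_j$, take $b_j=|\xi_j|$. By (8), the length is at most $r/2$.
- For $x_j=\theta_j-\theta_j^{(i)}$, take $b_j=|\nabla f_i(\theta_j^{(i)})|$, which is at most $CU\sqrt D/m$ by (4). The length is at most $h$.

Thus $\delta_0^{(i)},\dots,\delta_{k+1}^{(i)}$ has length at most $r$. It follows that $T_i\ge k+1$ and $|\psi_i\cdot\delta_{k+1}^{(i)}|\le Z_i$.

At time $k+1$, all $m+1$ runs lie within $r$ of $\bar\theta_{k+1}$ and within $2h$ of $\theta_{k+1}^{(i)}$. Since $2h|\psi_i|\le\zeta$ for $i\in I$, they all lie in $\mathcal C_{k+1}$. ∎

### A.3 Proof of Theorem 1

By (6), w.h.p. $|\theta_K-\bar\theta_K|\le r$, so $J(\theta_K)-J(\bar\theta_K)=o_P(1)$. By (4) and $\mathbb E\hat J(\bar\theta_K)\le1$, also $\hat J(\theta_K)-\hat J(\bar\theta_K)=o_P(1)$. It remains to show that $\epsilon_{\rm RE}(\bar\theta_K)=o_P(1)$.

Let $F=\{W\le U,\ w_{\bar\theta_K}\le\kappa^{-1/2}w_{\theta_0}\}$. Since $w_{\theta_0}\le W$, Markov's inequality gives

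$$\mathbb P_{\theta_0}(F^c)\le\mathbb E[W\mathbf 1\{W>U\}]+\sqrt\kappa\to0.$$

By Lemma 7(c), the trajectories in $F^c$ contribute $o(1)$ in expectation to $\hat J(\bar\theta_K)$. On $F$ the weight is at most $\kappa^{-1/2}U$. The remaining contribution therefore has variance at most $\kappa^{-1/2}U/m\le\sqrt\kappa$, and mean $J(\bar\theta_K)-o(1)$. ∎

### A.4 Proof of Theorem 2

Write $c_i=w_{\bar\theta_K}(\tau_i)$, $\lambda_i=\lambda_{K,i}$ and $\Lambda=\Lambda_K$. We have $\sum_ic_i^2=O_P(m)$, so $\max_ic_i=O_P(\sqrt m)$. Lightness gives $D\log m/m\to0$. All error terms below are uniform in $i$.

**Step 1: the gradient is accurate.** We claim that

$$\sup_{\theta\in\mathcal C_K}|\nabla\hat J(\theta)-\nabla J(\bar\theta_K)|=o_P(1).\tag{9}$$

At $\theta=\bar\theta_K$, the mean squared error is $O(D/m)$. For other $\theta\in\mathcal C_K$ and $i\in I$, (4) gives $w_\theta(\tau_i)=(1+\gamma_i)c_i+O(1/m)$ with $|\gamma_i|\le C\zeta$. Hence

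$$\nabla\hat J(\theta)-\nabla\hat J(\bar\theta_K)=\frac1m\sum_{i\in I}R_i\gamma_ic_i\psi_i+O\Big(\frac\zeta m\sum_ic_i+\frac{\sqrt D}m\Big).$$

Pair the first sum with a unit vector and apply Cauchy–Schwarz, using $c^2\le\min(c,1)(c+c^2)$. Its squared norm is at most

$$C\zeta^2\cdot\frac1m\sum_i(c_i+c_i^2)\cdot Q\big(\min(w_{\bar\theta_K},1)\big),$$

which is $O_P(\zeta^2)$ by (2). This proves (9), and hence $|\theta_{K+1}-\bar\theta_{K+1}|=o_P(1)$.

**Step 2: isolating the self-influence.** Let $g=\nabla\hat J(\theta_K)$ and $g_i=\nabla(\hat J-f_i)(\theta_K^{(i)})$. The vector $g_i$ is independent of $\tau_i$. By (4), $|\nabla f_i(\theta_K^{(i)})|=O_P(\sqrt{D/m})$. With (6) and (9), this shows that w.h.p. $g$ and all $g_i$ have norm at most $2$.

For $i\in I$, take the inner product of $\psi_i$ with

$$g=g_i+\nabla f_i(\theta_K^{(i)})+\big[\nabla\hat J(\theta_K)-\nabla\hat J(\theta_K^{(i)})\big].$$

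By (2), (5) and (6), the bracket contributes $O_P(h\sqrt D(1+\Lambda\log m))=o_P(\Lambda)$. By (4), the middle term contributes

$$f_i(\theta_K^{(i)})\big(|\psi_i|^2+O(\sqrt D)\big)=(1+O(\zeta))\lambda_i+o_P(1).$$

Therefore $\psi_i\cdot g=\psi_i\cdot g_i+\lambda_i+o_P(\Lambda)$.

**Step 3: summing the weights.** On the segment from $\theta_K$ to $\theta_{K+1}$, the score of $\tau_i$ differs from $\psi_i$ by at most $C$. Put $X_i=Z_i+\eta|\psi_i\cdot g_i|\mathbf 1\{|g_i|\le2\}$. Step 2 and (3) give, for $i\in I$,

$$\big|\log w_{\theta_{K+1}}(\tau_i)-\log c_i-\eta\lambda_i\big|\le X_i+o_P(\Lambda).\tag{10}$$

Apply Lemma 7(b) and (c) conditionally on the other trajectories, with total length at most $r+2\eta$. This gives $\mathbb E[c_ie^{X_i}]\le C$, so $\sum_ic_ie^{X_i}=O_P(m)$.

By (10), $\hat J(\theta_{K+1})\le e^{\eta\Lambda+o_P(\Lambda)}$, and the trajectories with $\lambda_i\le\Lambda/2$ contribute at most $e^{\eta\Lambda/2+o_P(\Lambda)}$.

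For an index $i$ attaining $\Lambda$, w.h.p. $c_i\ge R_ic_i\ge m\Lambda/D\ge1$. Hence $e^{X_i}=O_P(m)$. As $\log m=o_P(\Lambda)$, (10) gives $f_i(\theta_{K+1})\ge e^{\eta\Lambda-o_P(\Lambda)}$. Since $0\le J\le1$, the theorem follows. ∎

### A.5 Proof of Theorem 3

For $q\ge1$ we have $\mathbb E[W\mathbf 1\{W>U\}]\le U^{1-q}\mathbb EW^q$. It therefore suffices to find $q$ and $U$ with $mU^{-q}\mathbb EW^q\to0$ and $DU\log m/m\to0$.

(a) Choose $\rho<\rho'<c'<c$. Set $q=\sqrt{2\log m}/\rho'$ and $U=e^{c'\sqrt{2\log m}}$. Since $w_{\theta_0}=1$, Lemma 7(c) gives

$$mU^{-q}\mathbb EW^q\le\exp\big(2(1-c'/\rho')\log m+O(\sqrt{\log m})\big)\to0.$$

The function $U\log m/m$ is eventually decreasing in $m$. So it is enough to check the second condition at $m=De^{c\sqrt{2\log D}}$. There $\sqrt{2\log m}=\sqrt{2\log D}+O(1)$, and the condition follows from $c'<c$.

(b) Here $\mathbb EW^q\le\sum_{k<K}\mathbb Ew_{\bar\theta_k}^q=O(1)$ and $Dm^{1/q-1}\log m\to0$. Take $U=\omega m^{1/q}$, with $\omega\to\infty$ sufficiently slowly. ∎

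### A.6 Proof of Theorem 4

Without the restriction on $|a|$, the return would be $\Phi(\theta^1)$. By Lemma 7(a), the restriction changes the return and its gradient by at most $\mathbb P_\theta(|a|^2\notin[d/2,2d])^{1/2}$. This tends to zero uniformly on bounded sets of $\theta$. By symmetry and induction, $\bar\theta_j=(t_j+o(1))e_1$ and $\rho_j\to t_j$ for each fixed $j$.

With $z=a^1/\sigma$, which is standard normal under $\hat\pi$,

$$w_{te_1}(a)=\sigma\exp\big((1-\sigma^2)z^2/2+t\sigma z-t^2/2\big).\tag{11}$$

For general $\theta$, the other coordinates multiply the $q$-th moment by at most $e^{q(q-1)|\theta|^2/2}$. So this moment is bounded on bounded sets whenever $q(1-\sigma^2)<1$, in particular for $q=2$.

(a) The first $k$ steps are light, by Theorem 3(a) in case (i) and with $U=1$ in case (ii). As $m$ is at most polynomial in $d$, chi-square tail bounds show that w.h.p. every sampled action has $|a_i|^2\in[d/2,2d]$. Also $\max_iz_i=(1+o_P(1))\sqrt{2\log m}$. Thus (11) gives

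$$\Lambda_k=e^{(t_k-c+o_P(1))\sqrt{2\log D}}\ \text{ in case (i)},\qquad\Lambda_0=D^{1-\beta\sigma^2+o_P(1)}\ \text{ in case (ii)}.$$

Both dominate $\log m$, so Theorem 2 applies.

(b) A trajectory with $\lambda_{k,i}>\Lambda_k/2$ has $w_{\bar\theta_k}(a_i)\ge m\Lambda_k/(2D)$, which tends to infinity in probability. By (11) and $a_i^1\ge0$, the first coordinates of these trajectories tend to infinity uniformly. By Theorem 2, they carry a fraction $1-o_P(1)$ of $\hat J(\theta_{k+1})$. Every other rewarded trajectory has $a_i^1-\theta_{k+1}^1\ge-C$ w.h.p. Hence, w.h.p.,

$$\partial_1\hat J(\theta_{k+1})=\sum_if_i(\theta_{k+1})(a_i^1-\theta_{k+1}^1)\ge\hat J(\theta_{k+1}).$$

By (a), $|\theta_{k+2}|\ge2d$ w.h.p.

If $|\theta|\ge d$ and $R(a)=1$, then for large $d$,

$$w_\theta(a)=w_0(a)e^{\theta\cdot a-|\theta|^2/2}\le e^{d+\sqrt{2d}\,|\theta|-|\theta|^2/2}\le e^{-|\theta|^2/3}.$$

So $J\le e^{-d^2/3}$ and $|\nabla\hat J|\le e^{-d^2/4}$ on $\{|\theta|\ge d\}$. Starting from $|\theta_{k+2}|\ge2d$, the iterates cannot leave this region in $e^d$ steps.

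(c) While the iterates lie in a fixed bounded set, each gradient estimate is conditionally unbiased with mean squared error $O(d/m)=o(1)$. Since $\nabla J$ is $2$-Lipschitz, induction shows that the last iterate is $\bar\theta_N+o_P(1)$. Its return tends to $\Phi(t_N)$. The final estimate is conditionally unbiased with variance $O(1/m)$. ∎

### A.7 Proof of Theorem 5

Let $c_i=w_0(a_i)$. Almost surely no $c_i$ equals $1$, so

$$\theta_1=\sum_iy_i,\qquad y_i=\frac\eta m\big(R_i-\alpha\operatorname{sign}(c_i-1)\big)c_ia_i .$$

Lemma 7(a) gives $|\mathbb E\theta_1|\le2\eta$, and (11) gives $\sum_i\mathbb E|y_i|^2=O(d/m)=o(1)$. Thus w.h.p. $\theta_1$ and all $\theta_1-y_i$ have norm at most $3\eta$. Since $\theta_1-y_i$ is independent of $a_i$, a Gaussian tail bound and a union bound give $\max_i|a_i\cdot(\theta_1-y_i)|=O_P(\sqrt{\log m})$.

For an index attaining $\Lambda_0$, w.h.p. $R_i=1$ and $c_i>1$. Then

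$$\log w_{\theta_1}(a_i)=\log c_i+a_i\cdot\theta_1-|\theta_1|^2/2\ge\eta(1-\alpha)\Lambda_0-O_P(\sqrt{\log m}).$$

The claim follows from $\epsilon_{\rm RE}(\theta_1)\ge w_{\theta_1}(a_i)/m-1$ and the value of $\Lambda_0$ in Appendix A.6. ∎

### A.8 Proof of Theorem 6

Let $\theta_k(a)$ be the $k$-th iterate when the first sampled action is $a$, and let $\varphi_d$ be the standard normal density on $\mathbb R^d$. By exchangeability,

$$1+\mathbb E\,\epsilon_{\rm RE}(\theta_k)=\mathbb E\int\varphi_d(a-\theta_k(a))\,da,\tag{12}$$

where the expectation on the right is over $a_2,\dots,a_m$.

Put $x=\eta/m$ and $S=\sum_{j\ge2}a_j$. Then $\theta_1=x(a+S)$, so for $k=1$ the integral equals $(1-x)^{-d}$.

For $k=2$, we have $a-\theta_2=(1-u)(a-\theta_1)-b$, where

$$u=x\,w_{\theta_1}(a),\qquad b=x\sum_{j\ge2}w_{\theta_1}(a_j)(a_j-\theta_1).$$

By Markov's inequality, with probability at least $1/2$ we have both $|S|\le C\sqrt m$ and $\sum_{j\ge2}e^{|a_j|}(|a_j|+1)\le Cm$. Fix such $a_2,\dots,a_m$.

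Let $\ell=\sqrt{m\log m/\eta}$, and write $a=yv$ with $|v|=1$ and $\ell/2\le y\le2\ell$. Then $|\theta_1|\le1$ for large $m$, so $|b|\le C$. Moreover,

$$\begin{aligned}\log u&=\log x+(x-x^2/2)y^2+(x-x^2)\,y\,v\cdot S-x^2|S|^2/2\\&=\big((y/\ell)^2-1\big)\log m+O(\sqrt{\log m}).\end{aligned}$$

In every direction $v$, therefore, $\log u$ vanishes at some $y(v)\in[0.9\ell,1.1\ell]$. By the first line, its derivative in $y$ is $O(\log m/\ell)$. For $|y-y(v)|\le1/\log m$ we obtain $|1-u|\le C/\ell$, and hence $|a-\theta_2(a)|\le C$.

By polar coordinates, the integrand in (12) is thus bounded below by a positive constant on a set of volume at least $\ell^{d-1}/(C\log m)$. This volume has order $m^{(d-1)/2}(\log m)^{(d-3)/2}$. It tends to infinity for $d\ge2$, so it absorbs the additive constant in (12). ∎
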